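\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\E}{\mathsf{E}}
\DeclareMathOperator{\Var}{\mathsf{Var}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\toP}{\stackrel{P}{\longrightarrow}}
\newcommand{\toL}{\stackrel{\mathcal{L}}{\longrightarrow}}

\begin{document}

\title{\Large\bf A Short Proof of Asymptotic Normality in the Partially
Linear Model under Partial Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\small
In this paper we give a short, self-contained proof of the main theorem of
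Cui, Lu and Peng on the model $Y=X^\top\beta+g(Z)+\varepsilon$. Their
estimator sorts the sample by $Z$ and fits a separate intercept to each block
of $I$ observations. The theorem says that it is asymptotically normal at the
root-$n$ rate, with variance inflated by $I/(I-1)$. Our proof starts from the
fact that centering a block cannot increase its sum of squares. This gives a
single moment bound, which controls the Gram matrix, the bias and the error of
the normal approximation. No theory of sliced inverse regression, sample
extremes, spacings or $U$-statistics is needed. The argument also covers
categorical covariates and the profile least squares test. One further step
shows that second moments suffice and that $\E(X|Z)$ need not be smooth.
\end{abstract}

\section{Introduction}

In many regression problems some covariates have effects that one wants to
interpret, while another only has to be adjusted for. The partially linear
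model
\begin{equation}\label{model}
Y_i=X_i^\top\beta+g(Z_i)+\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
with $\beta\in\mathbb{R}^p$ and $g$ unknown, has served this purpose since the
work of \citet{EGRW}. \citet{Robinson} and \citet{Speckman} remove $g$ by
kernel smoothing. \citet{Yatchew} removes it by differencing observations with
adjacent values of $Z$, and \citet{WBC} study the efficiency of that approach.
\citet{CLP} fit one intercept to each block of $I$ adjacent observations. Their
Theorem~1 gives the normal limit of the resulting estimator of $\beta$ when $I$
is fixed.

The original argument draws on the theory of sliced inverse regression
developed by \citet{HC} and \citet{ZN}. It splits the bias into two multiple
sums, one of which is handled with a lemma of Hsing and Carroll on sample
extremes. It obtains the expected Gram matrix by following their Theorem~2.3.
Concentration of that matrix and a Lindeberg-type condition are not verified.
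(Our comments and numbering refer to the 2014 arXiv version.)

Later work treats wider models under different hypotheses.
\citet[Theorem~5]{PXZ} extend the result to semivarying coefficient models when
the density of the index variable is bounded away from zero. \citet{CJNa} find
the same kind of variance inflation for series estimators with many terms,
using a Hoeffding-type decomposition and a central limit theorem for quadratic
forms. \citet{CJNb} study general regressions with many nuisance covariates.
The last two papers require uniform control of conditional fourth moments,
which does not follow from the conditions of Cui, Lu and Peng.

Our proof works with whole blocks. Like any least squares argument, it must
show that the Gram matrix converges, that the bias is negligible and that the
noise term is nearly normal. Let $Q_j$ be the centered sum of squares of a
regressor in block $j$. The Cauchy--Schwarz inequality gives
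\[
\E\sum_jQ_j^2=O(n).
\]
The sum $\sum_jQ_j^2$ controls the conditional variance of the Gram matrix. It
bounds the largest centered regressor, and hence the bias. It also bounds the
sum of fourth powers of the centered regressors, and hence the Lyapunov ratio.
Each of the three tasks then takes a few lines.

The individual ingredients are old. Conditioning on the $Z_i$ and telescoping
along the sorted sample occur in \citet{HC}, \citet{ZN} and \citet{CLP}. The
role of the diagonal of the projection is explicit in \citet[Lemma~1]{CJNa},
and the normal approximation is Lyapunov's. What we add is the reduction of all
three tasks to one bound.

Section~2 states the theorem and two extensions. Section~3 treats linear
hypotheses, and Section~4 is a brief discussion. The conditions and complete
proofs are in the Appendix.

\section{Estimation under partial consistency}

\subsection{Background on partial consistency}

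\citet{NS} studied models in which each nuisance parameter affects only a
bounded number of observations. Such parameters cannot be estimated
consistently, although a parameter shared by the whole sample sometimes can.
\citet{FPH} examined this in semilinear regression with one intercept for each
group of $I$ observations. Every group spends one degree of freedom on its
intercept, so the fraction that remains is
\[
c=1-1/I.
\]
In model (\ref{model}) the groups are created by sorting, and $g$ is only
approximately constant on each of them.

\subsection{The block estimator and its limiting distribution}

Throughout, $(X_i,Z_i,\varepsilon_i)$ are independent copies of
$(X,Z,\varepsilon)$, where $X\in\mathbb{R}^p$, $Z\in\mathbb{R}$ and
\[
\E(\varepsilon|X,Z)=0,\qquad \E(\varepsilon^2|X,Z)=\sigma^2\in(0,\infty).
\]
This includes errors that are independent of the covariates. Fix $I\ge2$ and
let $n=IJ$. Let $B_1$ hold the indices of the $I$ smallest $Z_i$, let $B_2$
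hold those of the next $I$, and so on, with ties broken by index. The
observations keep their original labels. The estimator $\hat\beta$ is the $b$
component of the minimizer of
\begin{equation}\label{ls}
\frac1n\sum_{j=1}^J\sum_{i\in B_j}(Y_i-X_i^\top b-\alpha_j)^2
\end{equation}
over $b,\alpha_1,\ldots,\alpha_J$.

Let $P$ be the $n\times n$ matrix that subtracts from each coordinate the mean
of its block. It is an orthogonal projection, it depends only on
$Z_1,\ldots,Z_n$, and its diagonal entries equal $c$. Bold letters denote
sample arrays: $\bX$ has rows $X_i^\top$, $\bg$ has entries $g(Z_i)$, and so
on. Minimizing (\ref{ls}) over the $\alpha_j$ leaves
$n^{-1}\|P(\bY-\bX b)\|_2^2$. Therefore
\begin{equation}\label{identity}
\sqrt n(\hat\beta-\beta)=G_n^{-1}S_n,\qquad
G_n=\frac{\bX^\top P\bX}{n},\qquad
S_n=\frac{\bX^\top P(\bg+\beps)}{\sqrt n}.
\end{equation}
If $G_n$ is singular, define $\hat\beta$ arbitrarily. The proof shows that this
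event has probability tending to zero.

\begin{thm}[Cui, Lu and Peng]\label{main}
Let $\Sigma=\E\{\Var(X|Z)\}$. If conditions (a)--(d) of the Appendix hold, then
\begin{equation}\label{limit}
\sqrt n(\hat\beta-\beta)\toL N\Big(0,\frac{I}{I-1}\,\sigma^2\Sigma^{-1}\Big).
\end{equation}
\end{thm}

\subsection{Extensions}

\emph{Case I: a categorical component.} Let $Z=(Z^d,Z^c)$, where $Z^d$ takes
$K$ values and $Z^c$ is real. Form the blocks within each category by sorting
on $Z^c$. The last block of a category may have fewer than $I$ members. The
next result is Corollary~1 of \citet{CLP}. With $K=1$ it also removes the
requirement that $I$ divide $n$.

\begin{cor}\label{categorical}
If (a) and (d) hold, and (b) and (c) hold for $Z^c$ within each category, then
(\ref{limit}) holds.
\end{cor}

\noindent\emph{Case II: weaker conditions.} Return to the setting of
Section~2.2. Because $P$ is a contraction, the limits of $G_n$ and $S_n$ are
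stable under $L^2$ approximation of $X$. This goes beyond the original theorem.

\begin{cor}\label{weak}
If $\E\|X\|^2<\infty$, $g$ has bounded variation and $\Sigma$ is invertible,
then (\ref{limit}) holds. No fourth moments are needed, and no regularity of
$\E(X|Z)$ or of the law of $Z$.
\end{cor}

\noindent\emph{Remark 1:} The proof of Theorem~\ref{main} uses (b) and (c) only
to ensure that $g$ and $\E(X|Z=\cdot)$ have bounded variation. Like the
estimator itself, this property is unchanged by an increasing
reparametrization of $Z$. Distances between the $Z_i$ never enter.

\medskip
\noindent\emph{Remark 2:} It is enough for that proof that the variation of
these functions between $\min_iZ_i$ and $\max_iZ_i$ be $o_P(n^{1/4})$. This
holds for Lipschitz functions of a normal variable. The proof therefore also
covers Example~1 of \citet{CLP}, where $Z$ is normal and (b) fails.

\section{Inference for the parametric component}

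Consider the hypothesis $H_0:A\beta=0$, where $A$ is a $k\times p$ matrix of
rank $k$. Let $\RSS_0$ and $\RSS_1$ be the minima of (\ref{ls}) with and
without the constraint $Ab=0$. Theorem~2 of \citet{CLP} follows from our
argument with no new estimate.

\begin{thm}[Cui, Lu and Peng]\label{test}
Under $H_0$ and the conditions of Theorem~\ref{main} or
Corollary~\ref{categorical},
\[
\frac{I-1}{I}\cdot n\,\frac{\RSS_0-\RSS_1}{\RSS_1}\toL\chi^2_k .
\]
\end{thm}

\section{Discussion}

The proof separates the two features of the construction. The block size gives
the moment bound and the constant $c$, for any partition into sets of size $I$
that is determined by the $Z_i$. Sorting is used only in the deterministic
inequality (\ref{tv}), so a different blocking rule needs only a substitute for
that inequality. We have not treated Corollary~2 of \citet{CLP}, which concerns
two continuous covariates whose difference shrinks with $n$.

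\begin{thebibliography}{99}\small

\bibitem[Cattaneo, Jansson and Newey(2018a)]{CJNa}
Cattaneo, M.~D., Jansson, M. and Newey, W.~K. (2018a). Alternative asymptotics
and the partially linear model with many regressors. \emph{Econometric Theory}
{\bf 34}, 277--301. arXiv:1505.08120.

\bibitem[Cattaneo, Jansson and Newey(2018b)]{CJNb}
Cattaneo, M.~D., Jansson, M. and Newey, W.~K. (2018b). Inference in linear
regression models with many covariates and heteroscedasticity. \emph{J. Amer.
Statist. Assoc.} {\bf 113}, 1350--1361. arXiv:1507.02493.

\bibitem[Cui, Lu and Peng(2014)]{CLP}
Cui, X., Lu, Y. and Peng, H. (2014). Estimation of partially linear regression
model under partial consistency property. arXiv:1401.2163. Journal version in
\emph{Comput. Statist. Data Anal.} {\bf 115} (2017).

\bibitem[Engle, Granger, Rice and Weiss(1986)]{EGRW}
Engle, R.~F., Granger, C.~W.~J., Rice, J. and Weiss, A. (1986). Semiparametric
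estimates of the relation between weather and electricity sales. \emph{J.
Amer. Statist. Assoc.} {\bf 81}, 310--320.

\bibitem[Fan, Peng and Huang(2005)]{FPH}
Fan, J., Peng, H. and Huang, T. (2005). Semilinear high-dimensional model for
normalization of microarray data: a theoretical analysis and partial
consistency. \emph{J. Amer. Statist. Assoc.} {\bf 100}, 781--796.

\bibitem[Hsing and Carroll(1992)]{HC}
Hsing, T. and Carroll, R.~J. (1992). An asymptotic theory for sliced inverse
regression. \emph{Ann. Statist.} {\bf 20}, 1040--1061.

\bibitem[Neyman and Scott(1948)]{NS}
Neyman, J. and Scott, E.~L. (1948). Consistent estimates based on partially
consistent observations. \emph{Econometrica} {\bf 16}, 1--32.

\bibitem[Peng, Xie and Zhao(2018)]{PXZ}
Peng, H., Xie, C. and Zhao, J. (2018). Fast inference procedures for
semivarying coefficient models via local averaging. arXiv:1810.04448.

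\bibitem[Robinson(1988)]{Robinson}
Robinson, P.~M. (1988). Root-$N$-consistent semiparametric regression.
\emph{Econometrica} {\bf 56}, 931--954.

\bibitem[Speckman(1988)]{Speckman}
Speckman, P. (1988). Kernel smoothing in partial linear models. \emph{J. Roy.
Statist. Soc. Ser. B} {\bf 50}, 413--436.

\bibitem[Stone(1977)]{Stone}
Stone, C.~J. (1977). Consistent nonparametric regression. \emph{Ann. Statist.}
{\bf 5}, 595--620.

\bibitem[Wang, Brown and Cai(2011)]{WBC}
Wang, L., Brown, L.~D. and Cai, T.~T. (2011). A difference based approach to
the semiparametric partial linear model. \emph{Electron. J. Stat.} {\bf 5},
619--641.

\bibitem[Yatchew(1997)]{Yatchew}
Yatchew, A. (1997). An elementary estimator of the partial linear model.
\emph{Economics Letters} {\bf 57}, 135--143.

\bibitem[Zhu and Ng(1995)]{ZN}
Zhu, L.-X. and Ng, K.~W. (1995). Asymptotics of sliced inverse regression.
\emph{Statist. Sinica} {\bf 5}, 727--736.

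\end{thebibliography}

\section{Appendix: conditions and proofs}
\renewcommand{\theequation}{A.\arabic{equation}}

The conditions of \citet{CLP} are as follows.
\begin{enumerate}
\item[(a)] $X$ and $\varepsilon$ have finite fourth moments.
\item[(b)] $Z$ takes its values in a bounded interval.
\item[(c)] On that interval, $g$, $\E(X|Z=\cdot)$ and the density of $Z$ are
bounded and have bounded second derivatives.
\item[(d)] $\Sigma$ is invertible.
\end{enumerate}
A function with a bounded second derivative on a bounded interval is Lipschitz.
Hence $g$ and the coordinates of $\E(X|Z=\cdot)$ have finite total variation,
which we denote by $V(\cdot)$. We write $\|\cdot\|_q$ for the $\ell^q$ norm on
$\mathbb{R}^n$, which decreases in $q$, and $\iota=\sqrt{-1}$.

\bigskip
\noindent{\bf Proof of Theorem \ref{main}.}
We use two inequalities. For any function $f$, each entry of $P\mathbf f$ is at
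most, in absolute value, the oscillation of the values $f(Z_i)$ over its block.
The blocks follow one another along the line, so these oscillations sum to at
most $V(f)$. Thus
\begin{equation}\label{tv}
\|P\mathbf f\|_2\le\|P\mathbf f\|_1\le I\,V(f).
\end{equation}
Next fix $a\in\mathbb{R}^p$ and put
\[
U=a^\top X,\qquad \bw=P\bU,\qquad Q_j=\sum_{i\in B_j}w_i^2,\qquad
R=\Big(\sum_jQ_j^2\Big)^{1/4}.
\]
Centering cannot increase a sum of squares, so
$Q_j^2\le(\sum_{i\in B_j}U_i^2)^2\le I\sum_{i\in B_j}U_i^4$. Thus
\begin{equation}\label{key}
\E R^4\le nI\E U^4,\qquad\mbox{and so}\qquad \|\bw\|_4\le R=O_P(n^{1/4}).
\end{equation}

\emph{Step 1: the Gram matrix.} We have $n\,a^\top G_na=\bU^\top P\bU=\sum_jQ_j$.
Given $\mathcal F=\sigma(Z_1,\ldots,Z_n)$, the blocks are fixed and the $U_i$
are independent, with means $m(Z_i)=\E(U_i|Z_i)$ and variances
$v(Z_i)=\Var(U_i|Z_i)$. The $Q_j$ are then independent too. Hence
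\begin{equation}\label{gram}
\E\Big(\sum_jQ_j\Big|\mathcal F\Big)=\sum_iP_{ii}\,v(Z_i)+\|P\mathbf m\|_2^2,
\qquad
\E\Var\Big(\sum_jQ_j\Big|\mathcal F\Big)\le\E R^4=O(n).
\end{equation}
Here $P_{ii}=c$, and $\|P\mathbf m\|_2$ is bounded by (\ref{tv}). Chebyshev's
inequality and the law of large numbers give
$a^\top G_na\toP c\E v(Z)=c\,a^\top\Sigma a$.

\emph{Step 2: the bias.} We have
$a^\top S_n=n^{-1/2}(\bw^\top\bg+\bw^\top\beps)$. Since $P\bw=\bw$,
\[
|\bw^\top\bg|=|\bw^\top P\bg|\le\|\bw\|_\infty\|P\bg\|_1\le R\,I\,V(g)
=o_P(\sqrt n).
\]

\emph{Step 3: the noise.} Given $\mathcal G=\sigma(X_i,Z_i:i\le n)$, the
variables $\xi_i=w_i\varepsilon_i/\sqrt n$ are independent and centered, with
total variance $\sigma^2a^\top G_na$. If $\xi$ is centered and $\eta$ is a
centered normal variable of the same variance, then $\E|\eta|^3\le2\E|\xi|^3$,
and Taylor's formula gives
\begin{equation}\label{taylor}
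|\E e^{\iota\xi}-\E e^{\iota\eta}|\le\tfrac16\big(\E|\xi|^3+\E|\eta|^3\big)
\le\E|\xi|^3 .
\end{equation}
Put $\tau_i=\E(|\varepsilon_i|^3\,|\,X_i,Z_i)$. By Cauchy--Schwarz,
$\E\tau_i^2\le\sigma^2\E\varepsilon^4$, so
$\|\btau\|_4\le\|\btau\|_2=O_P(n^{1/2})$. Apply (\ref{taylor}) conditionally to
each $\xi_i$, and use $|\prod x_i-\prod y_i|\le\sum|x_i-y_i|$ for numbers in
the unit disc. With H\"older's inequality and (\ref{key}), this yields
\[
\Big|\E\big(e^{\iota\sum_i\xi_i}\big|\mathcal G\big)
-e^{-\sigma^2a^\top G_na/2}\Big|
\le\frac{\sum_i|w_i|^3\tau_i}{n^{3/2}}
\le\frac{R^3\|\btau\|_4}{n^{3/2}}=O_P(n^{-1/4}).
\]

The three steps and bounded convergence give
$\E e^{\iota a^\top S_n}\to e^{-c\sigma^2a^\top\Sigma a/2}$. As $a$ is
arbitrary, $S_n\toL N(0,c\sigma^2\Sigma)$. As $G_n$ is symmetric, Step~1 gives
$G_n\toP c\Sigma$. Now (d), (\ref{identity}) and Slutsky's theorem give
(\ref{limit}). \hfill$\Box$

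\bigskip
\noindent{\bf Proof of Corollary \ref{categorical}.}
Summing over the categories gives (\ref{tv}) with $V(f)$ replaced by
$\sum_{l=1}^KV(f(l,\cdot))$. Inequality (\ref{key}) needs only that every block
has at most $I$ members. The one remaining change is that $P_{ii}\in[0,1]$ may
differ from $c$ for at most $KI$ indices. This alters the conditional mean in
(\ref{gram}) by at most
\[
KI\max_iv(Z_i)\le KI\Big\{\sum_iv(Z_i)^2\Big\}^{1/2}=O_P(\sqrt n),
\]
because $\E v(Z)^2\le\E U^4$. The limit in Step~1 is unaffected. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Corollary \ref{weak}.}
We pass from a dense class to all of $L^2$, a device familiar from
\citet{Stone}. For a square integrable function $U$ of $(X,Z)$, define
\[
N_n(U)=\frac{\|P\bU\|_2}{\sqrt n},\qquad
T_n(U)=\frac{\bU^\top P(\bg+\beps)}{\sqrt n},\qquad
s(U)=\{c\E\Var(U|Z)\}^{1/2}.
\]
It suffices to prove, for every such $U$, that
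\begin{equation}\label{claim}
N_n(U)\toP s(U),\qquad \E e^{\iota T_n(U)}\to e^{-\sigma^2s(U)^2/2},
\end{equation}
since the choice $U=a^\top X$ then finishes the proof as before.

Suppose first that $U$ is bounded and $\E(U|Z=\cdot)$ has bounded variation.
Then $|w_i|\le L$ for a constant $L$, and Steps 1 and 2 apply as written. In
(\ref{taylor}), bound the Taylor remainder for $\xi$ by $\min(\xi^2,|\xi|^3)$
instead. The error in Step~3 then has expectation at most
\[
\E\min\big(L^2\varepsilon^2,\;L^3|\varepsilon|^3/\sqrt n\big)
+L^3\sigma^3/\sqrt n,
\]
which tends to zero by dominated convergence. So (\ref{claim}) holds for these
$U$.

Such variables are dense in $L^2$. Given $U$ and $\delta>0$, choose a
truncation $W$ of $U$ within $\delta$ of $U$ in $L^2$. Choose also a step
function $h$, with finitely many jumps, such that $h(Z)$ is within $\delta$ of
$\E(U|Z)$ in $L^2$. Then $U'=W-\E(W|Z)+h(Z)$ is bounded and has conditional
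mean $h(Z)$, and
\[
D=U-U'=\{U-W-\E(U-W|Z)\}+\{\E(U|Z)-h(Z)\}
\]
has $L^2$ norm at most $2\delta$.

Finally, $N_n$ and $s$ are seminorms and $T_n$ is linear. Since $P$ is a
contraction, $\E N_n(D)^2\le\E D^2$, and clearly $s(D)^2\le\E D^2$.
Conditioning on $\mathcal G$ and using (\ref{tv}) gives
\[
\E T_n(D)^2\le\{I^2V(g)^2+\sigma^2\}\E N_n(D)^2 .
\]
Replacing $U$ by $U'$ therefore changes each quantity in (\ref{claim}) by
$O(\delta)$ in $L^1$, uniformly in $n$. Let $n\to\infty$ and then $\delta\to0$.
\hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{test}.}
When $G_n$ is invertible, the normal equations give, for every $b$,
\begin{equation}\label{pyth}
n^{-1}\|P(\bY-\bX b)\|_2^2=\RSS_1+(b-\hat\beta)^\top G_n(b-\hat\beta).
\end{equation}
Taking $b=\beta$ shows that $\RSS_1=n^{-1}\|P(\bg+\beps)\|_2^2+O_P(n^{-1})$.
Step~1 used only that the pairs $(U_i,Z_i)$ are i.i.d., that $\E U^4<\infty$
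and that $m$ has bounded variation. It therefore applies to
$U=g(Z)+\varepsilon$ and gives $\RSS_1\toP c\sigma^2$. Minimizing (\ref{pyth})
subject to $Ab=0$ gives
\[
n(\RSS_0-\RSS_1)
=(\sqrt nA\hat\beta)^\top(AG_n^{-1}A^\top)^{-1}(\sqrt nA\hat\beta).
\]
Under $H_0$ we have $\sqrt nA\hat\beta\toL N(0,\sigma^2A(c\Sigma)^{-1}A^\top)$,
while $G_n\toP c\Sigma$. The right side thus converges in law to
$\sigma^2\chi^2_k$. Dividing by $\RSS_1/c$ completes the proof. \hfill$\Box$

\end{document}
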